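# How Should Fixed and Shuffled Labels Be Scheduled? An Emergence Law for In-Context Learning from Small Initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

A Transformer trained on sequences with shuffled labels can stay at chance for a long time. Fu et al. (2023) found that fixed-label sequences shorten this plateau, and that mixing them in works better than using them as a warm-up. We prove a law behind this effect. Our setting is an idealized version of their hidden factor task and a simplified softmax attention network of any depth. All weights are trained by population gradient flow on the squared loss, from a random initialization of small scale $\alpha$.

For every time-varying mixture of the two kinds of data, one scalar $\mu$ describes the in-weights component. Within an explicit time window, the attention weights grow exponentially at a rate proportional to $\mu^{3/2}(1-\mu^2)$. Hence any constant mixture ends the plateau in time $\Theta(\log(1/\alpha))$, while a curriculum of pure stages needs time $\alpha^{-\Omega(1)}$ unless it has $\Omega(\log(1/\alpha))$ stages. Up to an additive constant, the fastest schedule is a warm-up followed by a fixed-label fraction of $\sqrt{3/7}$.

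For one factor we prove two more results. With one attention layer, mixing reaches arbitrarily small in-context error. For attention-only networks, the exponential gap in the growth of the attention weights holds for every bounded, nondegenerate image distribution.

## 1 Introduction

A network can predict a label from what its weights have stored or from the examples in its context. The relation between these two abilities is disputed. Chan et al. (2022) found that they trade off. Fu et al. (2023) found that the first supports the second.

Fu et al. compared two data settings. In $D_{\rm fix}$ the mapping from factor values to labels never changes, and in $D_{\rm rnd}$ it is redrawn for each sequence. Their test was always accuracy on $D_{\rm rnd}$. Training on $D_{\rm rnd}$ itself was slow, and training on $D_{\rm fix}$ did not transfer. A warm-up on $D_{\rm fix}$ helped, but a mixture helped more. Their follow-up (Fu et al., 2024) reports that the representation acquired in the warm-up decays once the warm-up ends.

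These findings raise a quantitative question: *how fast does a given in-weights component make in-context learning grow, and which ordering of the data makes the best use of it?* An answer has to follow the embedding and the attention together, since the data change both. It also has to cover all orderings at once. We give such an answer for small initialization.

### 1.1 Main conclusions

Write $\Lambda=\log(1/\alpha)$. The following hold in the model of Section 2. The plateau is said to end when the in-context score reaches a small positive constant.

(i) **Cooperation and competition are two factors of one rate.** At in-weights strength $\mu$, attention grows at a rate proportional to $\mu^{3/2}(1-\mu^2)$. Attention needs a representation to read, and it needs an error left to correct.

(ii) **Each pure dataset drives one factor to zero.** $D_{\rm fix}$ sends $\mu$ to $1$, and $D_{\rm rnd}$ sends $\mu$ to $0$. A mixture holds $\mu$ in between.

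(iii) **Simultaneous learning is exponentially faster than sequential learning.** Mixing takes time $\Theta(\Lambda)$. A warm-up followed by $D_{\rm rnd}$ takes time $\exp(\Omega(\Lambda))$, wherever the switch is placed.

### 1.2 Contributions

- We determine the in-context score up to constant factors, for every schedule, within an explicit window (Theorem 3.2).
- We find the optimal schedule, and a sharp threshold on the number of stages that a curriculum needs (Theorems 3.3 and 3.4).
- For one factor and one attention layer, we prove convergence to arbitrarily small error (Theorem 3.5).
- For one factor and attention-only networks, we extend the separation in attention growth to general images (Theorem 3.6).

## 2 Problem Design

### 2.1 Dataset Construction

There are $n_e\ge1$ factors with $n_v\ge2$ values each. Put $n=n_v-1$ and $\kappa=n_e^{-1/2}$. Values and labels are encoded by the vertices $\phi_1,\dots,\phi_{n_v}\in\mathbb R^n$ of a regular simplex, scaled so that a uniform vertex has mean $0$ and covariance $I$. A permutation of the vertices is an orthogonal matrix $\Pi$. For uniform $\Pi$, Schur's lemma gives

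$$\mathbb E\,\Pi=0,\qquad \mathbb E\,\Pi^\top B\Pi=\frac{\operatorname{tr}B}{n}I. \tag{1}$$

An image is $x=(\phi_{v_1},\dots,\phi_{v_{n_e}},\zeta)$, where $\zeta$ is an independent bounded nuisance vector with mean $0$ and covariance $I$. Applying a fixed rotation to all images changes none of the results. Let $P_ex=\phi_{v_e}$ and $P=\kappa\sum_eP_e$. Then $PP^\top=I$ and $P_eP^\top=\kappa I$.

Each sequence has a uniform hidden factor $e$ and a mapping $\Pi$, and its labels are $y_i=\Pi P_ex_i$. The context $x_1,\dots,x_L$ shows every value of the hidden factor equally often. Its other factors are independent and uniform, as are all factors of the query $x_0$.

- In $D_{\rm fix}$, $\Pi=I$.
- In $D_{\rm rnd}$, $\Pi$ is uniform.

A **schedule** is a measurable function $\rho(t)\in[0,1]$, the fraction of $D_{\rm fix}$ at time $t$. A **staged curriculum** is a piecewise constant schedule with values in $\{0,1\}$. Its stages are its maximal intervals of constancy. In the notation of Fu et al., $D_{\rm fix\wedge rnd}$ is $\rho\equiv1/2$, and $D_{\rm fix\to rnd}$ has two stages.

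### 2.2 Model and Training

Images are embedded as $h_j=Ex_j\in\mathbb R^d$, with $d\ge n$. Any fixed sequence of attention layers and gated MLP blocks follows, with at least one head in total:

$$h_j\leftarrow h_j+\sum_{b}V_b\sum_{i=1}^L\operatorname{softmax}_i(h_i^\top A_bh_j)\,y_i,\qquad h_j\leftarrow h_j+W_3\big(\sigma(W_1h_j)\odot W_2h_j\big).$$

Here $b$ runs over the heads of the layer, and $\sigma$ is smooth with $\sigma(0)=0$. The prediction is $f=Uh_0\in\mathbb R^n$.

Write $\theta=(a,w)$, where $a=(U,E)$ and $w$ collects all other weights. Every entry starts as an independent $\mathcal N(0,\alpha^2)$ variable. All weights follow

$$\dot\theta=-\nabla\mathcal L_{\rho(t)}(\theta),\qquad \mathcal L_\rho=\tfrac12\,\mathbb E_{\rho D_{\rm fix}+(1-\rho)D_{\rm rnd}}|f-y_0|^2 .$$

We use $|\cdot|$ for Euclidean and Frobenius norms, and $\|\cdot\|$ for the operator norm.

### 2.3 Exploration Framework

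**In-weights component.** Fu et al. measure it with attention disabled. We use $UE$, the map that remains when all residual branches are disabled.

**In-context learning score.** Let

$$\operatorname{icl}(\theta)=\tfrac1n\mathbb E_{D_{\rm rnd}}\langle f,y_0\rangle,\qquad \operatorname{err}(\theta)=\tfrac1n\mathbb E_{D_{\rm rnd}}|f-y_0|^2 .$$

The score is $0$ for a predictor that ignores the context, and $1$ for a perfect one. Since $\operatorname{err}\ge1-2\operatorname{icl}$, a network with a small score does essentially no better than predicting zero.

**Plateau length.** $T_\eta$ is the first time at which $\operatorname{icl}\ge\eta$.

### 2.4 Comparison with Other Analyses

Table 1: Analyses of how in-context circuits emerge.

| | Singh et al. (2025) | Zucchet et al. (2025) | Musat et al. (2026) | This paper |
|---|---|---|---|---|
| Analysed model | Postulated loss on four vectors | Directly trained attention scores | Deep attention | Deep attention with label values |
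| Trained embedding | No | No | No | Yes |
| Training objective | Stationary | Stationary | Stationary | Any schedule $\rho(t)$ |
| Result | Simulated cooperation and competition | Linearized escape time | Invariant manifold | Growth law and optimal schedule |

**Comparison with Singh et al. (2025).** They show experimentally that an in-weights strategy can both enable and suppress in-context learning, and they build both effects into a toy loss. We derive both effects from the prediction loss, together with their exponents.

**Comparison with Musat et al. (2026).** They use data symmetries to confine training to a low-dimensional subspace, and leave attraction to that subspace unproved. Appendix D uses a symmetry argument of the same kind. In our model we also prove that a random initialization leads to the symmetric trajectory.

## 3 Results

Throughout, the task, the architecture and a failure probability $\delta\in(0,1)$ are fixed, and $\alpha$ is sufficiently small. Constants $c,C>0$ never depend on $\alpha$.

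### 3.1 How does the in-weights component drive in-context learning?

**Key points** **1) One scalar equation describes the in-weights component. 2) The in-context score is determined by the history of that scalar.**

**Definition 3.1.** *Given a schedule, define the in-weights strength $\mu$ and the clock $\Gamma$ by*

$$\dot\mu=2\kappa\mu(\rho-\mu),\quad\mu(0)=\alpha^2,\qquad \Gamma(t)=\int_0^tg(\mu(s))\,ds,\quad g(\mu)=\kappa^{7/2}\mu^{3/2}(1-\mu^2).$$

*Put $\omega(t)=\alpha e^{\Gamma(t)}$ and $\varepsilon(t)=\max_{s\le t}\,\omega(s)(1+t-s)^2$.*

The function $\omega$ is the predicted size of $w$. The condition $\varepsilon\le c$ defines the window in which the prediction is valid. When the clock runs at a steady rate, this window lasts until $\omega$ is a constant. When the clock stays bounded, it lasts for a time of order $\alpha^{-1/2}$.

**Theorem 3.2 (Emergence law).** *There are $c,C>0$, independent of the schedule, with the following properties.*

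*(a) With probability at least $1-\delta$, simultaneously for all schedules and all $t$ with $\varepsilon(t)\le c$,*

$$c\mu\le|a|^2\le C\mu,\qquad |w|\le C\omega,\qquad|\operatorname{icl}|\le C\mu^{3/2}\alpha^2e^{2\Gamma}.$$

*If also $\Gamma(t)\ge1$, then $|UE-\kappa\mu P|\le C\mu(e^{-2\Gamma}+\varepsilon)$.*

*(b) For each schedule and each $t$ with $\varepsilon(t)\le c$ and $\Gamma(t)\ge C$, with probability at least $1-\delta$,*

$$\operatorname{icl}\ge c\,\mu^{3/2}\alpha^2e^{2\Gamma}.$$

Part (a) also covers schedules that are chosen by watching the weights.

**Proof Sketch** While $w$ is small, $U$ and $E$ behave like a two-layer linear network and have size $\sqrt\mu$. The loss is then nearly quadratic in $w$. Its most unstable direction is a copy-paste head, with rate $\kappa^{7/2}\mu^{3/2}(1-\rho\mu)$. This rate differs from $g(\mu)$ by a total derivative, which removes $\rho$ from the clock. Appendix B controls the errors uniformly over schedules.

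- **The factor $\mu^{3/2}$ is cooperation.** A head uses $E$ for its query, $E$ for its key and $U$ for its output.
- **The factor $1-\mu^2$ is competition.** At equilibrium $\mu=\rho$, and this factor equals $\mathbb E|\Pi-\mathbb E\Pi|^2/n$. It is the part of the label mapping that the weights cannot store.
- **$D_{\rm rnd}$ erases the representation.** When $\rho=0$, $1/\mu$ grows linearly in time. The network removes its fixed-label prediction by shrinking the embedding together with the readout.

### 3.2 Mixing and the optimal schedule

**Key points** **1) Every constant mixture has a logarithmic plateau. 2) The best schedule builds the representation and then holds it at an intermediate strength.**

Let $\rho_*=\sqrt{3/7}$ be the maximizer of $g$, and put

$$\mathcal T(\rho)=\Big(\frac1{\kappa\rho}+\frac1{g(\rho)}\Big)\Lambda,\qquad \mathcal T_*=\Big(\frac1\kappa+\frac1{g(\rho_*)}\Big)\Lambda\approx\big(n_e^{1/2}+3.30\,n_e^{7/4}\big)\Lambda .$$

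**Theorem 3.3.** *Fix $\rho\in(0,1)$. For every sufficiently small constant $\eta>0$ there is $C$ such that each statement below holds with probability at least $1-\delta$.*

*(a) The constant schedule $\rho$ has $|T_\eta-\mathcal T(\rho)|\le C$.*

*(b) Every schedule has $T_\eta\ge\mathcal T_*-C$.*

*(c) Training on $D_{\rm fix}$ until $\mu=\rho_*$, and on the mixture $\rho_*$ afterwards, gives $T_\eta\le\mathcal T_*+C$.*

The optimal fraction, about 65%, does not depend on depth, width, context length or the number of factors. The 50% mixture of Fu et al. runs the clock at about 88% of its top speed.

### 3.3 Staged curricula

**Key points** **1) A pure stage advances the clock by a bounded amount, however long it lasts. 2) The number of stages has a sharp threshold.**

**Theorem 3.4.** *Let $N_*=\frac32n_e^{5/4}\Lambda$ and fix $\gamma\in(0,1)$. For every sufficiently small constant $\eta>0$, each statement below holds with probability at least $1-\delta$.*

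*(a) Every staged curriculum with at most $(1-\gamma)N_*$ stages has $T_\eta\ge c\,\alpha^{-\gamma/2}$.*

*(b) An explicit staged curriculum with at most $(1+\gamma)N_*$ stages has $T_\eta\le C\Lambda$.*

Part (a) includes $D_{\rm fix}$ alone, $D_{\rm rnd}$ alone and $D_{\rm fix\to rnd}$. Appendix C proves Theorems 3.3 and 3.4.

### 3.4 Does mixing solve the task?

**Key points** With one factor and one attention layer, **the plateau accounts for all but a constant amount of the training time.**

**Theorem 3.5.** *Let $n_e=1$, and let the network have one attention layer with any number of heads. Fix a constant $\rho\in(0,1)$ and $\nu>0$. There is $C$ such that, with probability at least $1-\delta$, $\operatorname{err}(\theta(t))\le\nu$ for all $t\ge\mathcal T(\rho)+C$.*

In the proof (Appendix D), the map $UE$ first rises to about $\rho P$. It then falls back toward zero as copy-paste takes over. The in-weights prediction serves as a temporary support for the in-context circuit.

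### 3.5 General images

**Key points** For one factor, **the gap in attention growth needs neither whitened nor linearly separable images.**

Here each value $v$ has an arbitrary image distribution with bounded support, and its label is $\Pi\phi_v$. Contexts remain balanced, and images are independent given their values. Assume that $\Sigma=\mathbb E\,xx^\top$ is invertible and that the class means are not all equal.

**Theorem 3.6.** *Consider these data and an attention-only network of any depth, and fix $\rho\in(0,1)$. There are $r,C>0$ such that the following hold with probability at least $1-\delta$.*

*(a) Every staged curriculum with $N$ stages has $|w(t)|\le C^N\alpha$ and $|\operatorname{icl}|\le C^{2N}\alpha^2$, as long as $C^N\alpha(1+t)\le1$.*

*(b) Under the constant schedule $\rho$, $|w(t)|=r$ for some $t\le C\Lambda$.*

Part (b) concerns the size of the attention weights and makes no claim about the score.

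**Proof Sketch** On $D_{\rm fix}$, the growth rate of $w$ is at most a constant times the speed of $a$. A stage can therefore only contribute its path length. On $D_{\rm rnd}$, a conservation law forces $a$ to shrink. On the mixture, every critical point with small $w$ is a strict saddle. Appendix E gives the details.

## 4 Limitation

The results are asymptotic in $\alpha$ with all dimensions fixed. They concern population gradient flow on the squared loss. The network has merged query-key matrices, reads labels directly as values, and has no normalization layers. The exact law also uses the symmetry among the factors.

With several factors or several attention layers, we prove only that the first plateau ends. The head that emerges compares the sum $Px$ of all factors. We do not analyse the later stage in which the network learns to select the hidden factor.

The exponent in Theorem 3.4(a) is not optimized. A warm-up may still shorten a polynomially long plateau, and Fu et al. did observe a benefit from it. Our lower bounds cover changes to the data only, so they do not apply if layers are frozen or reset.

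## 5 Conclusion

In this model, the effect of representation on the emergence of in-context learning is described by one function, $\mu^{3/2}(1-\mu^2)$. It vanishes at the two states to which the pure datasets lead. This explains why two datasets that are each slow can be fast together, and it determines how they should be combined.

## References

E. Abbe, E. Cornacchia, and A. Lotfi. Provable advantage of curriculum learning on parity targets with mixed inputs. *NeurIPS*, 2023.

P. Baldi and K. Hornik. Neural networks and principal component analysis: Learning from examples without local minima. *Neural Networks*, 2(1):53–58, 1989.

S. Chan et al. Data distributional properties drive emergent in-context learning in transformers. *NeurIPS*, 2022.

E. Cornacchia and E. Mossel. A mathematical model for curriculum learning for parities. *ICML*, 2023.

S. Du, W. Hu, and J. Lee. Algorithmic regularization in learning deep homogeneous models: Layers are automatically balanced. *NeurIPS*, 2018.

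J. Fu, T. Yang, Y. Wang, Y. Lu, and N. Zheng. How does representation impact in-context learning: A exploration on a synthetic task. arXiv:2309.06054, 2023.

J. Fu, T. Yang, Y. Wang, Y. Lu, and N. Zheng. Breaking through the learning plateaus of in-context learning in Transformer. *ICML*, 2024.

C. Jin, R. Ge, P. Netrapalli, S. Kakade, and M. Jordan. How to escape saddle points efficiently. *ICML*, 2017.

L. Kirsch, J. Harrison, J. Sohl-Dickstein, and L. Metz. General-purpose in-context learning by meta-learning transformers. arXiv:2212.04458, 2022.

K. Kurdyka. On gradients of functions definable in o-minimal structures. *Annales de l'Institut Fourier*, 48(3):769–783, 1998.

T. Musat, T. Pimentel, N. Zucchet, and T. Hofmann. Invariant learning dynamics of transformers in inductive reasoning tasks. arXiv:2607.11875, 2026.

A. Nguyen and G. Reddy. Differential learning kinetics govern the transition from memorization to generalization during in-context learning. arXiv:2412.00104, 2024.

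A. Saxe, J. McClelland, and S. Ganguli. Exact solutions to the nonlinear dynamics of learning in deep linear neural networks. *ICLR*, 2014.

A. Singh et al. Strategy coopetition explains the emergence and transience of in-context learning. arXiv:2503.05631, 2025.

Z. Wang et al. Learning compositional functions with transformers from easy-to-hard data. arXiv:2505.23683, 2025.

T. Ye and S. Du. Global convergence of gradient descent for asymmetric low-rank matrix factorization. *NeurIPS*, 2021.

Y. Zhang, A. Singh, P. Latham, and A. Saxe. Training dynamics of in-context learning in linear attention. *ICML*, 2025.

N. Zucchet, F. D'Angelo, A. Lampinen, and S. Chan. The emergence of sparse attention: Impact of data distribution and benefits of repetition. *NeurIPS*, 2025.

## A Other related work

**Plateaus.** Kirsch et al. (2022) also shortened a plateau by fixing the label permutation on part of each batch. Nguyen and Reddy (2024) model memorization and in-context learning as largely independent processes. Zhang et al. (2025) analyse linear attention from small initialization, without a trained embedding.

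**Curricula.** Abbe et al. (2023) prove a polynomial advantage of a curriculum over mixed data for parities. Our separation goes in the opposite direction. Cornacchia and Mossel (2023) give targets on which curricula with boundedly many stages fail. Wang et al. (2025) give a task on which both a curriculum and a mixture succeed.

**Techniques.** The logistic equation for a two-layer linear network is due to Saxe et al. (2014). The split into a sum and a difference of the two layers follows Ye and Du (2021). Appendix E uses a balancedness law of the kind in Du et al. (2018), the landscape of linear networks (Baldi and Hornik, 1989), and the coupling idea of Jin et al. (2017).

## B Proof of Theorem 3.2

The first lemma also applies to the data of Section 3.5. Let $F=\mathbb E[y_0x_0^\top\mid e,\Pi]$ and $\Sigma=\mathbb E\,x_0x_0^\top$. In the hidden factor task, $F=\Pi P_e$ and $\Sigma=I$.

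**Lemma B.1.** *On bounded sets, uniformly in $\rho$,*

$$\mathcal L_\rho=\mathcal L^0_\rho(a)-Q_\rho(a,w)+O(|a|^3|w|^3),$$

$$\mathcal L^0_\rho=\tfrac12\mathbb E|y_0-UEx_0|^2,\qquad Q_\rho=\sum_b\mathbb E\langle F-UE\Sigma,\;UV_bFE^\top A_bE\rangle,$$

*where $b$ runs over all heads. If $H_\rho(a)$ is the Hessian of $Q_\rho$ in $w$, then*

$$\dot a=-\nabla\mathcal L^0_\rho(a)+O(|a|^2|w|^2),\qquad\dot w=H_\rho(a)w+O(|w|^2), \tag{2}$$

$$n\operatorname{icl}=\sum_b\mathbb E_{D_{\rm rnd}}\langle F,\,UV_bFE^\top A_bE\rangle+O(|a|^3|w|^3). \tag{3}$$

*Proof.* Balance gives $\sum_{i=1}^Ly_i=0$, so

$$\sum_i\operatorname{softmax}_i(z)\,y_i=L^{-1}\sum_iz_iy_i+O(|z|^2).$$

Put $\hat F=L^{-1}\sum_iy_ix_i^\top$. By induction over layers, $h_j=Ex_j+O(|a|^2|w|^2)$. A head adds $V_b\hat FE^\top A_bEx_j+O(|a|^2|w|^3)$, and an MLP block adds $O(|a|^2|w|^3)$. Hence

$$f=UEx_0+\sum_bUV_b\hat FE^\top A_bEx_0+O(|a|^3|w|^3).$$

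Given $(e,\Pi)$, the matrix $\hat F$ has mean $F$ and is independent of the query. This gives the expansion of the loss. It also gives (3), since $\mathbb EF=0$ on $D_{\rm rnd}$. The remainder of the loss is smooth and vanishes to third order on both $\{a=0\}$ and $\{w=0\}$. Taylor's formula in each variable gives (2). □

The entries of $H_\rho(a)$ are polynomials in $a$ whose terms have degree at least three.

Put $\beta(t)=2\kappa\int_0^t\mu$. Note that $0<\mu\le1$ and $\dot\Gamma\le\dot\beta/2$. The functions $\omega\le\varepsilon$ are nondecreasing.

**Lemma B.2.** *Suppose $\varepsilon=\varepsilon(t)\le1$. Then $\alpha\le2\sqrt{\mu(t)}$, and $\alpha\le2\varepsilon\sqrt{\mu(t)}$ if $\Gamma(t)\ge1$. Moreover,*

$$\int_0^t\omega\le\varepsilon,\qquad\int_0^t(1+t-s)\omega(s)^2ds\le\frac{\varepsilon^2}2,\qquad\frac1{\sqrt{\mu(t)}}\int_0^t\mu\omega^2\le3\varepsilon\min\{\omega(t),\sqrt{\mu(t)}\}.$$

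*Proof.* We have $(1/\mu)'=2\kappa-2\kappa\rho/\mu\le2$ and $t\alpha^2\le\varepsilon^2$. Thus $\alpha^2/\mu(t)\le1+2t\alpha^2\le3$. If $\Gamma(t)\ge1$, some $s\le t$ has $\mu(s)\ge1/t$. Then $1/\mu(t)\le3t$, so $\alpha^2/\mu(t)\le3\varepsilon^2$.

The first two integrals follow from $\omega(s)\le\varepsilon(1+t-s)^{-2}$. For the third, note that $\mu(s)/\mu(t)\le2(1+t-s)$. Hence $\mu(s)/\sqrt{\mu(t)}$ is at most both $\sqrt{2(1+t-s)}$ and $2\sqrt{\mu(t)}(1+t-s)$. Combine the first bound with $\omega(s)^2\le\omega(t)\varepsilon(1+t-s)^{-2}$, and the second bound with the second integral. □

**Coordinates.** Define

$$E_1=EP^\top,\quad E_2=E(I-P^\top P),\quad S=\frac{E_1+U^\top}2,\quad\Delta=\frac{E_1-U^\top}2,\quad Z=\frac S{\sqrt{\kappa\mu}},\quad Y=Z^\top Z.$$

Let $\mathcal G$ be the event that $|\theta(0)|\le C_0\alpha$ and all singular values of $Z(0)$ lie in $[1/C_0,C_0]$. Its probability does not depend on $\alpha$. Since $d\ge n$, we can choose $C_0\ge1$ to make this probability at least $1-\delta/2$. We work on $\mathcal G$.

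Let $J=Z(0)Y(0)^{-1/2}$, so that $J^\top J=I$, and put

$$Z_*(t)=J\big(I+e^{-\beta(t)}(Y(0)^{-1}-I)\big)^{-1/2}.$$

The singular values of $Z_*$ stay in $[1/C_0,C_0]$, and $|Z_*-J|\le Ce^{-\beta}$. Define two reference paths for $(U,E)$:

$$a_*=\sqrt{\kappa\mu}\,(Z_*^\top,Z_*P),\qquad a_J=\sqrt{\kappa\mu}\,(J^\top,JP).$$

Let $\Psi(t,s)$ be the propagator of the linear equation $\dot w=H_{\rho(t)}(a_*(t))w$. It does not depend on $w(0)$.

The **copy space** $\mathcal C$ consists of those $w$ with zero MLP weights and $V_b=p_bJ$, $A_b=p_bJJ^\top$ for scalars $p_b$. Let $\mathcal P$ be the orthogonal projection onto $\mathcal C^\perp$.

**Lemma B.3.** *For $s\le t$,*

$$\|\Psi(t,s)\|\le Ce^{\Gamma(t)-\Gamma(s)},\qquad\|\Psi(t,0)\|\ge ce^{\Gamma(t)},\qquad\|\mathcal P\Psi(t,0)\|\le Ce^{\Gamma(t)/2}.$$

*Proof.* We first diagonalize $H_\rho(a_J)$. Write

$$B_b=J^\top V_b=p_bI+B_b^\circ,\qquad D_b=J^\top A_bJ=q_bI+D_b^\circ,$$

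with $B_b^\circ$ and $D_b^\circ$ traceless. By $FP^\top=\kappa\Pi$ and (1),

$$\begin{aligned}Q_\rho(a_J,w)&=\kappa^{7/2}\mu^{3/2}\sum_b\mathbb E\langle\Pi-\mu I,\,B_b\Pi D_b\rangle\\&=\kappa^{7/2}\mu^{3/2}\sum_b\big[\rho(1-\mu)\operatorname{tr}(B_bD_b)+(1-\rho)\,np_bq_b\big]\\&=\sum_b\big[\lambda_0\,np_bq_b+\lambda_1\operatorname{tr}(B_b^\circ D_b^\circ)\big],\end{aligned}$$

where

$$\lambda_0=\kappa^{7/2}\mu^{3/2}(1-\rho\mu)\ \ge\ \lambda_1=\kappa^{7/2}\mu^{3/2}\rho(1-\mu)\ \ge\ 0.$$

So $H_\rho(a_J)$ is diagonal in an orthonormal basis that does not depend on time. It equals $\lambda_0$ on $\mathcal C$, and its eigenvalues on $\mathcal C^\perp$ lie in $\{-\lambda_0,\pm\lambda_1,0\}$.

Substituting $\rho\mu=\mu^2+\dot\mu/(2\kappa)$ gives

$$\lambda_0=g(\mu)-\tfrac12\kappa^{5/2}\mu^{3/2}\dot\mu,\qquad\lambda_1=\frac{\mu}{1+\mu}\,g(\mu)+\tfrac12\kappa^{5/2}\mu^{1/2}(1-\mu)\dot\mu .$$

The terms containing $\dot\mu$ are derivatives of bounded functions of $\mu$. The propagator $\Psi_J$ of $H_\rho(a_J)$ therefore satisfies

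$$ce^{\Gamma(t)-\Gamma(s)}\le\|\Psi_J(t,s)\|\le Ce^{\Gamma(t)-\Gamma(s)},\qquad\|\mathcal P\Psi_J(t,s)\|\le Ce^{(\Gamma(t)-\Gamma(s))/2}.$$

Next,

$$\|H_\rho(a_*)-H_\rho(a_J)\|\le C\mu^{3/2}e^{-\beta}\le C\dot\beta e^{-\beta},$$

and the integral of this over $[s,\infty)$ is at most $Ce^{-\beta(s)}$. Thus $\|\Psi(t,s)\|\le\exp(\int_s^t\lambda_0+C)$, which is the first claim. Duhamel's formula and $\Gamma\le\beta/2$ give the third:

$$\|\mathcal P\Psi(t,0)\|\le Ce^{\Gamma(t)/2}\Big(1+\int_0^t\dot\beta\,e^{-\beta+\Gamma/2}\Big)\le Ce^{\Gamma(t)/2}.$$

For the second claim, Duhamel's formula gives

$$\|\Psi(t,s)-\Psi_J(t,s)\|\le Ce^{-\beta(s)}\|\Psi_J(t,s)\|.$$

Choose a constant $\beta_1>0$ with $Ce^{-\beta_1}\le1/2$. Let $s$ solve $\beta(s)=\beta_1$, or let $s=t$ if $\beta(t)<\beta_1$. In both cases $\Gamma(s)\le\beta_1/2$ and $\|\Psi(t,s)\|\ge ce^{\Gamma(t)}$. Since $\|H_\rho(a_*)\|\le C\dot\beta$, we have $\|\Psi(s,0)^{-1}\|\le e^{C\beta_1}$. The claim follows from $\Psi(t,s)=\Psi(t,0)\Psi(s,0)^{-1}$. □

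**Lemma B.4.** *On $\mathcal G$, whenever $\varepsilon(t)\le c$,*

$$|Z-Z_*|\le C\varepsilon\omega,\qquad|a-a_*|\le C\big(\alpha+\varepsilon\min\{\omega,\sqrt\mu\}\big),\qquad|w(t)-\Psi(t,0)w(0)|\le C\varepsilon\omega .$$

*Proof.* For a large constant $M$, consider the maximal initial interval on which $\varepsilon\le c$ and

$$|w|\le M\omega,\qquad|\Delta|,|E_2|\le M\min\{\omega,\sqrt\mu\},\qquad|Z-Z_*|\le1/(2C_0). \tag{4}$$

Constants that depend on $M$ carry a subscript. On this interval $|a|\le C_M\sqrt\mu$.

Since $\mathbb EF=\kappa\rho P$,

$$\mathcal L^0_\rho=\text{const}+\tfrac12|\kappa\rho I-UE_1|^2+\tfrac12|UE_2|^2.$$

Also $UE_1=S^\top S-\Delta^\top\Delta+K$, where $K=S^\top\Delta-\Delta^\top S$. Substituting into (2) and using (4) gives

$$\begin{aligned}\dot S&=S(\kappa\rho I-S^\top S)+O_M(\sqrt\mu\,\omega^2),\\\dot\Delta&=-\Delta(\kappa\rho I-S^\top S)-\Delta\Delta^\top\Delta-SK+O_M(\sqrt\mu\,\omega^2),\\\dot E_2&=-U^\top UE_2+O_M(\mu\omega^2).\end{aligned}$$

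*Step 1: $Z$.* The first equation becomes $\dot Z=\kappa\mu Z(I-Y)+O_M(\omega^2)$. Hence

$$(Y^{-1})'=\dot\beta\,(I-Y^{-1})+O_M(\omega^2).$$

The vector field $Z(I-Y)$ preserves the polar factor $ZY^{-1/2}$, so that factor moves at speed $O_M(\omega^2)$. Without the error terms, the solution is $Z_*$. Integrating both relations gives

$$|Z-Z_*|\le C_M\int_0^t\omega^2\le C_M\varepsilon\omega. \tag{5}$$

*Step 2: $\Delta$ and $E_2$.* We have $\langle\Delta,SK\rangle=|K|^2/2\ge0$ and $\langle\Delta,\Delta\Delta^\top\Delta\rangle\ge0$. Therefore

$$(\sqrt\mu\,|\Delta|)'\le\kappa\mu(\|Y\|-1)\sqrt\mu\,|\Delta|+C_M\mu\omega^2,\qquad|E_2|'\le C_M\mu\omega^2.$$

By (5) and Lemma B.2,

$$\int_0^t\kappa\mu(\|Y\|-1)_+\le C\int_0^t\dot\beta e^{-\beta}+C_M\int_0^t(t-s)\omega(s)^2ds\le C+C_M\varepsilon^2.$$

Take $c$ small enough that $C_M\varepsilon^2\le1$. Grönwall's inequality and Lemma B.2 then give

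$$|\Delta|+|E_2|\le C\alpha+\frac{C\alpha^2}{\sqrt\mu}+\frac{C_M}{\sqrt\mu}\int_0^t\mu\omega^2\le C\alpha+C_M\varepsilon\min\{\omega,\sqrt\mu\}. \tag{6}$$

*Step 3: $w$.* By (5) and (6), $|a-a_*|\le C_M\omega$. Thus $\dot w=H_\rho(a_*)w+O_M(\omega^2)$, and Lemma B.3 gives

$$|w(t)-\Psi(t,0)w(0)|\le C_M\int_0^t\frac{\omega(t)}{\omega(s)}\,\omega(s)^2ds\le C_M\varepsilon\omega. \tag{7}$$

In particular, $|w|\le(C+C_M\varepsilon)\omega$.

Recall that $\alpha\le2\min\{\omega,\sqrt\mu\}$. Choose $M$ large compared with the constants $C$, and then choose $c$ small. All inequalities in (4) are then strict, so they persist while $\varepsilon\le c$. Estimates (5)–(7) give the lemma. □

**Proof of Theorem 3.2.** Lemma B.4 and (4) give $c\mu\le|a|^2\le C\mu$ and $|w|\le C\omega$. Equation (3) then gives $|\operatorname{icl}|\le C\mu^{3/2}\omega^2$. If $\Gamma\ge1$, Lemmas B.2 and B.4 give

$$|a-a_J|\le C\sqrt\mu\,(e^{-2\Gamma}+\varepsilon). \tag{8}$$

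At $a_J$ we have $UE=\kappa\mu P$. This proves (a).

For (b), condition on $a(0)$. With probability at least $1-\delta/2$, the component of $w(0)$ along a top right singular vector of $\Psi(t,0)$ has size at least $\delta\alpha/2$. On this event and $\mathcal G$, Lemmas B.3 and B.4 give a constant $c_1>0$ with

$$|w|\ge(c_1-C\varepsilon)\omega,\qquad|\mathcal Pw|\le C(e^{-\Gamma/2}+\varepsilon)\omega. \tag{9}$$

By (1), (3) and (8),

$$n\operatorname{icl}=\kappa^{7/2}\mu^{3/2}\Big[\sum_bnp_bq_b+O\big((e^{-2\Gamma}+\varepsilon)\omega^2\big)\Big].$$

The identity $4p_bq_b=(p_b+q_b)^2-(p_b-q_b)^2$ shows that $\sum_bnp_bq_b\ge\frac12|w|^2-|\mathcal Pw|^2$. By (9), the bracket is at least $c_1^2\omega^2/4$ when $\Gamma$ is large and $\varepsilon$ is small. □

## C Proofs of Theorems 3.3 and 3.4

**Lemma C.1.** *Let $\bar g>0$ be a constant and let $0\le t_0=O(\Lambda)$. On the event of Theorem 3.2(a), every schedule with $\Gamma(t)\le\bar g(t-t_0)_++O(1)$ has*

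$$T_\eta\ge t_0+\Lambda/\bar g-O(1).$$

*Suppose a schedule has $\Gamma(t)=\bar g(t-t_0)_++O(1)$, and $\mu$ is bounded below by a positive constant for $t\ge t_0$. Then, for small $\eta$, $T_\eta\le t_0+\Lambda/\bar g$ with probability at least $1-\delta$.*

*Proof.* For a constant $D\ge0$, let $t_D=t_0+(\Lambda-D)/\bar g$. For $s\le t_D$,

$$\omega(s)\le C\alpha+Ce^{-D}e^{-\bar g(t_D-s)}.$$

Hence $\varepsilon(t_D)\le Ce^{-D}+o(1)$. If $D$ is large, Theorem 3.2(a) gives $\operatorname{icl}\le C\varepsilon^2<\eta$ on $[0,t_D]$.

For the second claim, choose $D$ independently of $\eta$ so that $\varepsilon(t_D)\le c$. Then $\Gamma(t_D)=\Lambda-O(1)$. Theorem 3.2(b) bounds $\operatorname{icl}$ at time $t_D$ below by a positive constant. □

**Proof of Theorem 3.3.** (a) For constant $\rho$,

$$\mu(t)=\frac{\rho}{1+(\rho/\alpha^2-1)e^{-2\kappa\rho t}}.$$

Put $t_0=\Lambda/(\kappa\rho)$. Then $|\mu(t)-\rho\mathbf 1_{t\ge t_0}|\le Ce^{-2\kappa\rho|t-t_0|}$, and $\mu\ge\rho/2$ after $t_0$. Apply Lemma C.1 with $\bar g=g(\rho)$.

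(b) Every schedule has $\mu\le\alpha^2e^{2\kappa t}$, so $\Gamma(\Lambda/\kappa)\le1$. The derivative of $\mu^{3/2}-\mu^{7/2}$ vanishes at $\mu^2=3/7$, so $g\le g(\rho_*)$ on $[0,1]$. Hence $\Gamma(t)\le1+g(\rho_*)(t-\Lambda/\kappa)_+$, and Lemma C.1 applies.

(c) The warm-up ends at $t_0=\Lambda/\kappa+O(1)$, with $\Gamma(t_0)=O(1)$. Afterwards $\mu\equiv\rho_*$. Apply Lemma C.1 with $\bar g=g(\rho_*)$. □

**Proof of Theorem 3.4.** Within a stage $\mu$ is monotone, so we may change variables from $t$ to $\mu$. A stage of $D_{\rm fix}$ and a stage of $D_{\rm rnd}$ advance $\Gamma$ by at most

$$\frac{\kappa^{5/2}}2\int_0^1\mu^{1/2}(1+\mu)\,d\mu=\frac8{15}\kappa^{5/2}\qquad\text{and}\qquad\frac{\kappa^{5/2}}2\int_0^1\mu^{-1/2}(1-\mu^2)\,d\mu=\frac45\kappa^{5/2},$$

respectively. Their sum is $\frac43\kappa^{5/2}=2\Lambda/N_*$.

(a) Stages alternate, so $N\le(1-\gamma)N_*$ stages give $\Gamma\le(N+1)\Lambda/N_*\le(1-\gamma)\Lambda+1$. Thus $\omega\le3\alpha^\gamma$ and $\varepsilon(t)\le3\alpha^\gamma(1+t)^2$. Up to time $c\alpha^{-\gamma/2}$, Theorem 3.2(a) gives $\operatorname{icl}\le C\alpha^{2\gamma}<\eta$.

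(b) Fix a small constant $\nu>0$ and start on $D_{\rm fix}$. Switch to $D_{\rm rnd}$ whenever $\mu$ rises to $1-\nu$, and switch back whenever it falls to $\nu$. The first stage lasts $t_0=O(\Lambda)$. Afterwards $\mu\ge\nu$ is periodic, with a period that does not depend on $\alpha$.

Each period adds an amount to $\Gamma$ that tends to $2\Lambda/N_*$ as $\nu\to0$. Choose $\nu$ so that this amount is at least $2\Lambda/((1+\gamma/2)N_*)$. Lemma C.1 gives $T_\eta=O(\Lambda)$, reached within $(1+\gamma/2)N_*+O(1)$ stages. Stop switching after that many stages. □

## D Proof of Theorem 3.5

Here $\kappa=1$ and $g=g(\rho)$. Let $\mathcal M$ be the subspace with zero MLP weights on which

$$U=uJ^\top,\qquad E=\tilde uJP,\qquad V_b=p_bJ,\qquad A_b=q_bJJ^\top .$$

**Step 1: $\mathcal M$ is invariant.** On $\mathcal M$ the MLP gradients vanish, because each block is of third order in its own weights. The gradient of the nuisance columns of $E$ vanishes, because $f$ does not depend on the centred vectors $\zeta_j$.

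All hidden states and back-propagated vectors lie in the range of $J$. The remaining gradients therefore have the forms $GJ^\top$, $JGP$, $JG$ and $JGJ^\top$, each with its own $n\times n$ matrix $G$. Permuting values and labels together preserves both datasets, so each $G$ commutes with every $\Pi$. By (1), each $G$ is a multiple of $I$.

**Step 2: the trajectory leaves the saddle along $\mathcal M$.** Let $\theta_*\in\mathcal M$ have $u=\tilde u=\sqrt\rho$ and $w=0$. This is a critical point, and its $a$-part minimizes $\mathcal L^0_\rho$. By the proof of Lemma B.3, the largest eigenvalue of $-\nabla^2\mathcal L_\rho(\theta_*)$ is $g$, and $\mathcal C$ lies in its eigenspace.

Let $t_1$ solve $\Gamma(t_1)=\Lambda/2$, so that $t_1=\Lambda/\rho+\Lambda/(2g)+O(1)$. At this time

$$\omega=\alpha^{1/2},\qquad\varepsilon\le C\alpha^{1/2},\qquad|\rho-\mu|\le e^{-\beta}\le\alpha.$$

Lemma B.4 and (9) show that, with probability at least $1-\delta$,

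$$\theta(t_1)=\theta_*+\bar w+O(\alpha^{3/4}),\qquad\bar w\in\mathcal C,\qquad c\alpha^{1/2}\le|\bar w|\le C\alpha^{1/2}.$$

Let $\tilde\theta$ be the trajectory with $\tilde\theta(t_1)=\theta_*+\bar w$. It stays in $\mathcal M$. Fix a small constant $r$, and define $t_2$ by $|\bar w|e^{g(t_2-t_1)}=r$. Then $t_2=\mathcal T(\rho)+O(1)$.

The distance $\ell$ from either trajectory to $\theta_*$ obeys $\dot\ell\le g\ell+C\ell^2$. For small $r$, this gives $\ell\le2|\bar w|e^{g(t-t_1)}$ on $[t_1,t_2]$. Grönwall's inequality and Duhamel's formula now give

$$|\theta(t_2)-\tilde\theta(t_2)|\le C\alpha^{1/4},\qquad\tilde\theta(t_2)=\theta_*+r\,\bar w/|\bar w|+O(r^2).$$

Hence $\mathcal L_\rho(\tilde\theta(t_2))\le\mathcal L_\rho(\theta_*)-gr^2/4$.

**Step 3: convergence on $\mathcal M$.** On $\mathcal M$, the attention average of head $b$ equals $\psi(\tilde u^2q_b)\,y_0$, where $\psi(z)=(e^{n_vz}-1)/(e^{n_vz}+n)$. Thus

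$$f=m\,Px_0+k\,y_0,\qquad m=u\tilde u,\qquad k=u\sum_bp_b\,\psi(\tilde u^2q_b).$$

The loss is $\frac n2\Phi$, with

$$\Phi(m,k)=\big(m-\rho(1-k)\big)^2+(1-\rho^2)(1-k)^2.$$

By Step 2, $\Phi\le1-\rho^2-c$ along $\tilde\theta$ after $t_2$. This confines $(m,k)$ to a compact set on which $k>0$. Scaling the matrices $V_b$, and scaling $U$, gives

$$\sum_b\langle V_b,\nabla_{V_b}\mathcal L_\rho\rangle=\tfrac n2\,k\Phi_k,\qquad\langle U,\nabla_U\mathcal L_\rho\rangle=\tfrac n2\,(m\Phi_m+k\Phi_k).$$

If both vanish, then $\Phi_k=0$, so $1-k=\rho m$. Then $0=m\Phi_m=2(1-\rho^2)m^2$, and so $\Phi=0$. By compactness, $|\tilde\theta|\,|\nabla\mathcal L_\rho|\ge c_\nu>0$ as long as $\Phi\ge\nu(1-\rho)/2$.

The Cauchy–Schwarz inequality and $\int|\nabla\mathcal L_\rho|^2\le n/2$ give $|\tilde\theta(t)|^2\le C(1+t-t_2)$. The loss therefore falls at rate at least $c/(1+t-t_2)$ while $\Phi\ge\nu(1-\rho)/2$. This rate is not integrable, so $\Phi\le\nu(1-\rho)/2$ at some time $t_3\le t_2+C$.

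On the bounded interval $[t_2,t_3]$, the two trajectories stay $O(\alpha^{1/4})$ apart. Hence $\frac2n\mathcal L_\rho(\theta(t_3))\le\nu(1-\rho)$. The loss never increases, and $\frac2n\mathcal L_\rho\ge(1-\rho)\operatorname{err}$. □

## E Proof of Theorem 3.6

Now $F=\Pi F_0$, where $F_0=\mathbb E\,\phi_vx^\top\neq0$. The loss is real analytic, since the network is analytic and the data are bounded. We use the following consequence of Kurdyka (1998, Theorem 2).

**Length bound.** *If a function is real analytic near a closed ball, then the arcs of its gradient trajectories that lie inside the ball have uniformly bounded length.*

Work on the event $|\theta(0)|\le C_0\alpha$.

**Step 1: $a$ stays bounded.** For invertible $G$, the network is unchanged by

$$(U,E,V_b,A_b)\mapsto(UG^{-1},\,GE,\,GV_b,\,G^{-\top}A_bG^{-1}).$$

Differentiating at $G=I$ shows that

$$U^\top U-EE^\top+\sum_b(A_bA_b^\top+A_b^\top A_b-V_bV_b^\top)$$

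is conserved under every schedule. Hence $|U^\top U-EE^\top|\le C(\alpha^2+|w|^2)$, and

$$|UE|^2=\langle U^\top U,EE^\top\rangle\ge\frac{|a|^4}{4d}-C(\alpha^2+|w|^2)^2. \tag{10}$$

By (2), on bounded sets,

$$(|a|^2)'=4\rho\langle F_0,UE\rangle-4|UE\Sigma^{1/2}|^2+O(|w|^2). \tag{11}$$

Choose $R$ large and then $r\le1$ small, so that (11) is negative when $|a|=R$ and $|w|\le r$. A trajectory can then leave $\Omega=\{|a|\le R,\ |w|\le r\}$ only through $|w|=r$.

**Step 2: proof of (a).** Suppose $|w|\le W$ on $[0,t]$, where $\alpha\le W\le r$ and $Wt\le1$.

On a stage of $D_{\rm fix}$,

$$Q_1=-\sum_b\langle\nabla_E\mathcal L^0_1,\;V_bF_0E^\top A_bE\rangle.$$

Thus $\|H_1\|\le C|\dot\theta|+CW^2$, and the length bound controls the integral of the first term.

On a stage of $D_{\rm rnd}$, (10) and (11) give $(|a|^2)'\le-c|a|^4+CW^2$. At time $s$ into the stage, $|a|^2\le C/(1+s)+CW$. Thus

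$$\|H_0\|\le C|a|^3\le C(1+s)^{-3/2}+CW.$$

Summing over the stages in (2) gives $\log(|w|/|w(0)|)\le CN+CWt$. So $|w|\le C_1^N\alpha$ on $[0,t]$, for a constant $C_1\ge1$. A continuity argument with $W=2C_1^N\alpha$ shows that this bound holds whenever $2C_1^N\alpha(1+t)\le r$. Equation (3) bounds the score, and enlarging the constant gives (a).

**Step 3: critical points of the mixture are strict saddles.** A strict saddle is a critical point whose Hessian has a negative eigenvalue. Consider a critical point with $w=0$, and put $X=\rho F_0-UE\Sigma$.

Suppose $X\ne0$. Since $U^\top X=0$, the rank of $U$ is less than $n\le d$. Pick a unit vector $z\in\ker U$ and a vector $\xi$ with $X\xi\ne0$. Move $E$ in the direction $z\xi^\top$ and $U$ in the direction $\tau X\xi z^\top$. The second-order coefficient of the loss is $-\tau|X\xi|^2+O(\tau^2)$, which is negative for small $\tau>0$.

Suppose $X=0$. Move a single head in the direction $V=U^\top$, $A=I$. Put $B=UU^\top$ and $D=F_0E^\top EF_0^\top$. By (1),

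$$Q_\rho=\rho(1-\rho)\operatorname{tr}(BD)+(1-\rho)\operatorname{tr}B\operatorname{tr}D/n.$$

Both matrices are positive semidefinite. Both are nonzero, because $UEF_0^\top=\rho F_0\Sigma^{-1}F_0^\top\ne0$. Hence $Q_\rho>0$, and this direction has negative curvature.

By compactness, after shrinking $r$, every critical point in $\Omega$ is a strict saddle.

**Step 4: proof of (b).** We claim that each point of $\Omega$ has an open ball around it with this property: the set of starting points that remain in the ball for time $s$ has volume at most $Ce^{-cs}$.

At a noncritical point, take a ball on which the gradient is bounded below. The set is then empty for large $s$.

At a strict saddle, let $\lambda>0$ be the largest eigenvalue of $-\nabla^2\mathcal L_\rho$. Split the difference of two trajectories as $\xi^\parallel+\xi^\perp$, with $\xi^\parallel$ in the top eigenspace. In a small enough ball, the cone $|\xi^\perp|\le|\xi^\parallel|$ is forward invariant, and inside it $|\xi^\parallel|$ grows at rate at least $\lambda/2$. Each line parallel to a top eigenvector therefore meets the set in diameter at most $Ce^{-\lambda s/2}$. Fubini's theorem proves the claim.

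Cover $\Omega$ by finitely many such balls. By the length bound and the Lebesgue number lemma, the trajectory up to its exit from $\Omega$ splits into a bounded number of arcs, each inside one ball.

Let $j\ge0$ be an integer. Restricted to trajectories that stay in $\Omega$ until time $j$, the law of $\theta(j)$ has density at most $e^{C(\Lambda+j)}$, by Liouville's formula. The probability that such a trajectory then spends time $C_2(\Lambda+j)$ in one ball is at most $Ce^{(C-cC_2)(\Lambda+j)}$. For large $C_2$, the sum of these probabilities over $j$ tends to $0$ with $\alpha$.

Outside this event, an arc that starts at time $s$ ends by time $(1+C_2)(s+1)+C_2\Lambda$. There are boundedly many arcs, so the trajectory leaves $\Omega$ by time $C\Lambda$. By Step 1, it leaves through $|w|=r$. □
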